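# Learning-guided sampling in unknown environments: policy classes and one-sided guides

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning the optimal KL-regularized policy of an unknown stochastic environment from an approximate action-value function, called the guide. The learner plays complete episodes without resets and evaluates the guide on the actions available at the histories it visits. Measure values in units of the regularization strength. Suppose that the optimal policy lies in a known class of size $M$, the reward lies in $[0,B]$, and the guide underestimates each optimal action value by between $0$ and $\rho$. Then $\tilde O(e^\rho B^2\delta^{-2}\log M)$ episodes suffice for total variation error $\delta$. This bound is independent of the horizon and of the numbers of states and actions. It needs no coverage assumption and no class of value functions. It is optimal up to logarithms for fixed $\rho\ge1$, and the exponential dependence on $\rho$ is necessary.

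The general theorem allows misspecified classes, and one-sided guides that are accurate only on average under the optimal policy. For pointwise guides and well-specified classes, we also give a polynomial-time learner that uses an optimization oracle over the class. Finally, for horizon $n$ and $n^8\le M\le\exp(n^{O(1)})$, sampling a single episode can require $\Omega(n\log M/\log n)$ queries even in a known environment. The $n\sqrt{\log M}$ rate for strings therefore does not extend to stochastic environments.

## 1 Introduction

Can an approximate guide teach an agent to act correctly when the agent cannot take a move back? Golowich, Moitra, and Rohatgi [1] model test-time training as sampling from an unknown member of a known finite class, given approximate prefix masses. Mausberg [2] showed that the worst-case cost is $\min\{M,n\sqrt{\log M},n^2\}$ up to logarithms, and introduced a one-sided form of reliability. In both papers the sampler writes every symbol itself. An agent that calls tools or converses with a user writes only some of them, and an unknown environment supplies the rest.

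The known methods depend on the deterministic setting. Backtracking and particle splitting return to earlier prefixes. Elimination compares a guide value with the mass that a candidate predicts, but a policy predicts no value when the environment is unknown. Acting directly on the guide lets its errors accumulate along the episode [3].

We show that a class of policies still suffices. For a fixed reward range and a guide of constant accuracy, the optimal policy can be learned from $\tilde O(\delta^{-2}\log M)$ episodes. Up to logarithms, this is the number of expert demonstrations used by maximum-likelihood imitation [4], although no expert is available.

### 1.1 Model

An episode is a sequence $o_0,a_0,o_1,\dots,a_{n-1},o_n$, with actions in a finite set $\mathcal A$ and observations in a countable set. Write $u_t=(o_0,a_0,\dots,o_t)$. The environment draws $o_0$, and then draws each $o_{t+1}$ from an arbitrary unknown law depending on $(u_t,a_t)$. A bounded reward $r(u_n)$ is revealed at the end. A policy $\pi$ gives action probabilities $\pi(a\mid u)$ and induces an episode law $P^\pi$.

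Given a known reference policy $p$ of full support, define

$$V(u_n)=r(u_n),\qquad Q(u_t,a)=\mathbb E[V(u_{t+1})\mid u_t,a],\qquad V(u_t)=\log\sum_a p(a\mid u_t)e^{Q(u_t,a)}.\tag{1}$$

The target is $\pi^*(a\mid u)=p(a\mid u)e^{Q(u,a)-V(u)}$. It maximizes the expected regularized return $r(u_n)-\sum_t\log\frac{\pi(a_t\mid u_t)}{p(a_t\mid u_t)}$. We write $P^*$ and $\mathbb E^*$ for its law and expectation.

The learner knows a class $\Pi$ of $M\ge2$ policies of full support. Its misspecification is

$$\Delta=\min_{\pi\in\Pi}\mathrm{TV}(P^\pi,P^*).$$

At each history $u$ that it visits, the learner queries a fixed guide $g(u,a)$ at every action. Computation is free except in Section 3.

**The guide.** For some $\rho,\varepsilon\ge0$, we require

$$g\le Q\ \text{ everywhere},\qquad \sup_\tau\ \mathbb E^*\big[(Q-g-\rho)_+(u_\tau,a_\tau)\,\mathbf 1\{\tau<n\}\big]\le\varepsilon.\tag{2}$$

Stopping times and martingales refer to the filtration generated by $(u_t,a_t)$ for $t<n$ and by $u_n$ at time $n$. We call the guide *pointwise* if $0\le Q-g\le\rho$ everywhere. A guide with two-sided error $\rho/2$ becomes pointwise after a constant is subtracted.

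**The noise.** Under every policy,

$$N_t=V(u_0)+\sum_{j<t}\big(V(u_{j+1})-Q(u_j,a_j)\big)$$

is a martingale with mean $v=\mathbb EV(u_0)$. Its final value is the regularized return of $\pi^*$. For some $\sigma\ge1$, we require

$$|N_0|\le\sigma,\qquad |N_{t+1}-N_t|\le\sigma\ \text{ on every possible episode},\qquad \mathbb E^*e^{|N_n|/\sigma}\le4.\tag{3}$$

For a deterministic environment with $V(u_0)=0$, this is the string model of [1, 2], and $\sigma=1$ is valid. The target prefix mass is the reference prefix mass times $e^Q$, and its estimate is the reference mass times $e^g$. Suppose that the guide is safe with factor $R$ and has stopped reciprocal capacity $C$, in the sense of [2]. After subtracting $\log R$, it satisfies $g\le Q$ and $\mathbb E^*e^{Q-g}\le RC$ at every stopping time. Since $x_+\le e^x$, condition (2) holds with $\rho=\log(RC/\varepsilon)$ for every $\varepsilon\in(0,1)$.

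All logarithms are natural unless a base is shown.

### 1.2 Learning from episodes

**Theorem 1.1 (Guided learning).** *Assume (2) and (3). For $0<\delta<1$, put*

$$\lambda=\rho+2\sigma\log(120\sigma/\delta^2).$$

*There is a learner, given only $\Pi,p,\rho,\sigma,\delta$, that plays*

$$O\big(e^\rho\lambda^2\delta^{-2}\log M\big)$$

*episodes and returns a policy $\hat\pi$ with*

$$\mathbb E\,\mathrm{TV}(P^{\hat\pi},P^*)^2\le\delta^2+12\varepsilon+62\lambda\Delta.$$

*The implicit constant is absolute. The returned policy makes no guide queries.*

**Corollary 1.2 (Bounded rewards).** *Suppose that $0\le r\le B$ with $B\ge1$, that $\pi^*\in\Pi$, and that the guide is pointwise with $\rho\le B$. Then expected total variation error $\delta$ is attained with*

$$O\big(e^\rho B^2\delta^{-2}\log^2(2B/\delta)\log M\big)$$

*episodes.*

Without a guide, $e^{\Omega(B)}$ episodes can be necessary once $M\ge e^{B/4}$. The guide thus replaces the reward range by its own error in the exponent.

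Section 2 proves these results. Theorem 3.1 gives a polynomial-time learner relative to an optimization oracle. Proposition 4.1 bounds the number of episodes from below, and Theorem 4.2 bounds the total number of queries from below.

## 2 A capped mixture learner

The learner plays a mixture of the candidates. It evaluates each candidate by importance weighting until that candidate's likelihood ratio exceeds a cap, and then pays it according to the guide. For the target, exceeding the cap is worth more than the guide's error. For an average candidate, no stopping rule can earn more than the optimal value. The guide's error enters once along each evaluated path, so it does not accumulate.

### 2.1 The algorithm

Along an episode, write $\pi_{[t]}=\prod_{j\le t}\pi(a_j\mid u_j)$, with $\pi_{[-1]}=1$ and $\pi_{[n]}=\pi_{[n-1]}$. For $t<n$, put $g_t=g(u_t,a_t)$ and $f_t=(Q-g)(u_t,a_t)\ge0$. Put $g_n=r(u_n)$ and $f_n=0$. Since $Q-V=\log(\pi^*/p)$, telescoping gives

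$$g_t=N_t-f_t+\log\big(\pi^*_{[t]}/p_{[t]}\big)\qquad(0\le t\le n).\tag{4}$$

Set $K=e^{\rho+2}$ and $\eta=1/(784K\lambda^2)$. Note that $\lambda\ge\sigma+\rho+2$. Let $\langle x\rangle$ denote $x$ clipped to $[-6\lambda,6\lambda]$.

The learner maintains a probability vector $w$ on $\Pi$, initially uniform. It defines a policy $\nu$ by induction on time. A candidate $\pi$ is *active* at time $t$ if $\pi_{[j]}\le K\nu_{[j]}$ for all $j<t$. Set

$$\nu(a\mid u_t)\ \propto\sum_{\pi\text{ active}}w(\pi)\,\pi_{[t-1]}\,\pi(a\mid u_t),$$

and use $p$ if no candidate is active. This policy has full support and is determined by $w$, $\Pi$ and $p$.

The learner plays one episode with $\nu$ and records $Y_t=g_t-\log(\nu_{[t]}/p_{[t]})$. By (4),

$$Y_t=Z_t+N_t-f_t,\qquad Z_t=\log\big(\pi^*_{[t]}/\nu_{[t]}\big).\tag{5}$$

Let $\tau_\pi$ be the first $t<n$ at which $\pi_{[t]}>K\nu_{[t]}$ or $Y_t<-4\lambda$, and let $\tau_\pi=n$ if there is none. Define

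$$W_t^\pi=\mathbf 1\{\tau_\pi\ge t\}\,\pi_{[t-1]}/\nu_{[t-1]}\ \in[0,K].$$

This is a function of $u_t$. The condition on $Y_t$ stops all candidates together, so

$$\sum_\pi w(\pi)W_t^\pi\,\pi(a\mid u_t)=\nu(a\mid u_t)\sum_\pi w(\pi)W_t^\pi.\tag{6}$$

Let $X_t^\pi$ be the set of actions that would stop $\pi$ at time $t$. Let $Y_t(a)$ be the value that $Y_t$ would take if $a_t=a$. The guide queries at $u_t$ determine both. The score of $\pi$ is

$$S(\pi)=\sum_{t<n}W_t^\pi\sum_{a\in X_t^\pi}\pi(a\mid u_t)\langle Y_t(a)\rangle+W_n^\pi\langle Y_n\rangle+\sqrt{W_n^\pi}.\tag{7}$$

After the episode, multiply $w(\pi)$ by $e^{\eta S(\pi)}$ and normalize. After

$$T=\lceil6272K\lambda^2\delta^{-2}\log M\rceil$$

episodes, return the policy $\nu$ of a uniformly random episode.

### 2.2 Expected scores

Fix $w$. Environment probabilities cancel in likelihood ratios, so

$$\mathbb E^\nu[W_t^\pi F(u_t)]=\mathbb E^\pi[\mathbf 1\{\tau_\pi\ge t\}F(u_t)]\tag{8}$$

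for bounded $F$. Put $D_\pi=1-\mathbb E^\nu\sqrt{W_n^\pi}$. Then

$$\mathbb E^\nu S(\pi)=\mathbb E^\pi\langle Y_{\tau_\pi}\rangle+1-D_\pi,\qquad \mathrm{TV}(P^\pi,P^\nu)^2\le2D_\pi.\tag{9}$$

The inequality holds because the Hellinger affinity of the two laws is at least $1-D_\pi$.

**Lemma 2.1 (The average candidate).** $\sum_\pi w(\pi)\,\mathbb E^\pi\langle Y_{\tau_\pi}\rangle\le v$.

*Proof.* Define $U_{-1}=0$ and

$$U_t=N_t+\sum_{j\le\min(t,n-1)}\Big(\frac{\pi^*(a_j\mid u_j)}{\nu(a_j\mid u_j)}-1\Big).$$

Equation (5) and $\log x\le x-1$ give $Y_t\le U_t$. Every increment of $U$ is at least $-\sigma-1$. If $\tau=\tau_\pi\ge1$, then $U_{\tau-1}\ge Y_{\tau-1}\ge-4\lambda$. Thus $U_\tau\ge-6\lambda$ in all cases, and $\langle Y_\tau\rangle\le U_\tau$.

Optional stopping gives $\mathbb E^\pi N_{\tau_\pi}=v$. By (8) and (6), the $j$th term of the sum contributes, after averaging over $w$,

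$$\mathbb E^\nu\Big[\sum_\pi w(\pi)W_j^\pi\ \sum_a\big(\pi^*(a\mid u_j)-\nu(a\mid u_j)\big)\Big]=0.\qquad\square$$

**Lemma 2.2 (A good candidate).** *Let $\pi\in\Pi$ attain $\Delta$, and put*

$$\xi=15\lambda e^{-\lambda/\sigma}+3\varepsilon+15\lambda\Delta.$$

*Then $\mathbb E^\pi\langle Y_{\tau_\pi}\rangle\ge v+2D_\pi-\xi$.*

*Proof.* Write $\tau=\tau_\pi$, and let $Y,Z,N,f$ denote values at time $\tau$. Put $L=\log(\pi_{[\tau]}/\nu_{[\tau]})$. Let $c(\cdot)$ clip to $[-\lambda,\log K]$. Define $G=2$ if $\tau<n$, and $G=c(L)$ otherwise. Let $F$ be the event $Y<-4\lambda$. We claim that

$$\langle Y\rangle-G\ \ge\ N-(N-\lambda)_+-(-Z-\lambda)_+-(L-Z)_+-(f-\rho)_+-2\lambda\mathbf 1_F.\tag{10}$$

First, $\langle Y\rangle\ge\min(Z,\log K)+\min(N,\lambda)-f$, because the right side is at most both $Y$ and $6\lambda$. Next,

$$\min(Z,\log K)\ge c(L)-(L-Z)_+-(-Z-\lambda)_+.$$

It remains to show $c(L)-f\ge G-(f-\rho)_+-2\lambda\mathbf 1_F$. If $\tau=n$, this holds because $f=0$. If $\tau<n$ and $F$ fails, then $c(L)=\rho+2$. If $\tau<n$ and $F$ holds, use $c(L)\ge-\lambda$ and $\lambda\ge\rho+2$. This proves (10).

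Take expectations under $P^*$. Optional stopping and Jensen's inequality give

$$\mathbb E^*N=v,\qquad \mathbb E^*e^{-Z}=1,\qquad \mathbb E^*e^{|N|/\sigma}\le4.$$

Hence the first two positive parts in (10) have total expectation at most $5\sigma e^{-\lambda/\sigma}$. The variable $e^{L-Z}$ is the likelihood ratio of the stopped laws of $\pi$ and $\pi^*$, so

$$\mathbb E^*(L-Z)_+\le\mathbb E^*(e^{L-Z}-1)_+\le\Delta.$$

By (2), $\mathbb E^*(f-\rho)_+\le\varepsilon$. On $F$, one of $Z<-\lambda$, $N<-\lambda$ and $f>2\lambda$ holds. Therefore $P^*(F)\le5e^{-\lambda/\sigma}+\varepsilon/\lambda$. Altogether,

$$\mathbb E^*[\langle Y\rangle-G]\ge v-15\lambda e^{-\lambda/\sigma}-3\varepsilon-\Delta.$$

Since $|\langle Y\rangle-G|\le7\lambda$, replacing $P^*$ by $P^\pi$ costs at most $14\lambda\Delta$.

Finally, write $W=W_n^\pi$. When $\tau=n$ we have $c(L)\ge L$. By (8) and $x\log x\ge2(x-\sqrt x)$,

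$$\mathbb E^\pi G\ge2(1-\mathbb E^\nu W)+\mathbb E^\nu[W\log W]\ge2D_\pi.\qquad\square$$

### 2.3 Fluctuations

Put $\phi(x)=e^x-1-x$ and $S_0=\langle Y_n\rangle+1$. The baseline $S_0$ is the same for all candidates.

**Lemma 2.3.** *For every $\pi\in\Pi$, $\ \mathbb E^\nu\phi\big(\eta(S(\pi)-S_0)\big)\le\eta D_\pi$.*

*Proof.* All expectations are under $P^\nu$. Write

$$W=W_n^\pi,\qquad x_t=W_t^\pi\,\pi(X_t^\pi\mid u_t),\qquad E_t=\sum_{t\le j<n}x_j.$$

By (8) and its conditional version, $\mathbb EE_0=1-\mathbb EW$ and $\mathbb E[E_t\mid u_t]\le W_t^\pi\le K$. Also $E_t^k\le k\sum_{j\ge t}x_jE_j^{k-1}$, and $x_j$ is a function of $u_j$. Induction on $k$ gives

$$\mathbb E[E_t^k\mid u_t]\le k!\,K^{k-1}\,\mathbb E[E_t\mid u_t].\tag{11}$$

Let $s=14\eta\lambda$, so that $sK\le1/2$. Summing the exponential series gives $\mathbb E\phi(sE_0)\le2s^2K\,\mathbb EE_0$. Moreover,

$$\phi(s|W-1|)\le s^2(W-1)^2\le4s^2K(\sqrt W-1)^2.$$

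By (7), $|S(\pi)-S_0|\le7\lambda(E_0+|W-1|)$. The function $\phi$ is convex, increasing on $[0,\infty)$, and satisfies $\phi(x)\le\phi(|x|)$. The required expectation is therefore at most

$$2s^2K\,\mathbb E\big[E_0+(\sqrt W-1)^2\big]=4s^2KD_\pi=\eta D_\pi.\qquad\square$$

*Proof of Theorem 1.1.* Let $\pi^\circ$ attain $\Delta$. By $\log x\le x-1$, one update increases $\log w(\pi^\circ)$ by at least

$$\eta\Big(S(\pi^\circ)-\sum_\pi w(\pi)S(\pi)\Big)-\sum_\pi w(\pi)\,\phi\big(\eta(S(\pi)-S_0)\big).$$

By (9) and the three lemmas, its conditional expectation is at least

$$\eta\Big(D_{\pi^\circ}-\xi+\sum_\pi w(\pi)D_\pi\Big)-\eta\sum_\pi w(\pi)D_\pi=\eta(D_{\pi^\circ}-\xi).$$

The total increase is at most $\log M$. At a uniformly random episode we thus have $\mathbb ED_{\pi^\circ}\le\log M/(\eta T)+\xi$. By (9) and the triangle inequality,

$$\mathbb E\,\mathrm{TV}(P^{\hat\pi},P^*)^2\le\frac{4\log M}{\eta T}+60\lambda e^{-\lambda/\sigma}+12\varepsilon+62\lambda\Delta.$$

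The first term is at most $\delta^2/2$. So is the second, because $\lambda e^{-\lambda/\sigma}\le\sigma e^{-\lambda/(2\sigma)}$. $\square$

### 2.4 Bounded rewards

*Proof of Corollary 1.2.* We verify (3) with $\sigma=2B$. All values lie in $[0,B]$, which gives the first two conditions.

Put $I_t=\log(\pi^*_{[t-1]}/p_{[t-1]})$. We claim that $e^{I_t/(2B)}(2B-V(u_t))$ has nonincreasing expectation under $P^*$. Condition on $u_t$, and write $H=2B-V(u_t)\in[B,2B]$ and $x=Q(u_t,a_t)-V(u_t)$. Then $\mathbb E^*e^{-x}=1$, and $s=1/H-1/(2B)$ lies in $[0,1]$. Using $H-x\le He^{-x/H}$ and Jensen's inequality,

$$\mathbb E^*\big[e^{x/(2B)}(2B-V(u_{t+1}))\big]=\mathbb E^*\big[e^{x/(2B)}(H-x)\big]\le H\,\mathbb E^*e^{-sx}\le H.$$

This proves the claim, and hence $\mathbb E^*e^{I_n/(2B)}\le2$. Also $\mathbb E^*e^{-I_n}=1$, so $\mathbb E^*e^{-I_n/(2B)}\le1$. Since $N_n=r-I_n$, we obtain $\mathbb E^*e^{|N_n|/(2B)}\le2+e^{1/2}<4$. Apply Theorem 1.1 with $\varepsilon=\Delta=0$. $\square$

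The misspecification term in Theorem 1.1 also handles infinite classes. Suppose that $\pi^*$ belongs to a family indexed by a ball of radius $R$ in $\mathbb R^d$, with $\mathrm{TV}(\pi_\theta(\cdot\mid u),\pi_{\theta'}(\cdot\mid u))\le\|\theta-\theta'\|$ for all $u$. A net of radius $\delta^2/(\lambda n)$ has $\lambda\Delta\le\delta^2$ and $\log M=O(d\log(2+R\lambda n/\delta))$.

## 3 Learning with an optimization oracle

The preceding learner enumerates $\Pi$. At a polynomial cost in the horizon, empirical optimization can replace enumeration.

**Theorem 3.1 (Oracle-efficient learning).** *Assume (3), a pointwise guide, and $\pi^*\in\Pi$. There is a learner that returns $\hat\pi\in\Pi$ with $\mathbb E\,\mathrm{TV}(P^{\hat\pi},P^*)^2\le\delta^2$ after*

$$\mathrm{poly}(n,\sigma,e^\rho,1/\delta)\cdot\log M$$

*episodes. It makes $O((1+\rho)e^{2\rho}n/\delta^2)$ calls to an oracle that maximizes an empirical average of (12) over $\Pi$. Its other work consists of $\mathrm{poly}(n,\sigma,e^\rho,1/\delta,|\mathcal A|,\log M)$ real-number operations and evaluations of $p$ and of returned policies.*

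*Proof.* Set

$$H=e^{2\rho+3},\qquad \zeta=\frac{\delta^2}{10(1+\rho)},\qquad k_0=\lceil16Hn/\zeta\rceil.$$

In this proof, let $\lambda\ge\sigma+\rho+2$ be minimal subject to

$$\omega:=(n+\sigma)e^{-\lambda/\sigma}\le\zeta/(32H).$$

*The algorithm.* Start with $\pi^1=p$. In round $k\le k_0$, collect fresh episodes, each played by a uniformly chosen member of $\pi^1,\dots,\pi^k$. Put $\Sigma_t=\sum_{i\le k}\pi^i_{[t]}$.

For a candidate $\pi$, redefine $Y_t=g_t-\log(\pi_{[t]}/p_{[t]})$. Let $\tau$ be the first $t<n$ with $\pi_{[t]}>2H\Sigma_t$ or $Y_t<-4\lambda$, and let $\tau=n$ if there is none. Define $X_t$ and $Y_t(a)$ as before, and put

$$W_t=\mathbf 1\{\tau\ge t\}\,k\,\pi_{[t-1]}/\Sigma_{t-1}\le2Hk.$$

The quantity

$$\sum_{t<n}W_t\sum_{a\in X_t}\pi(a\mid u_t)\big(\langle Y_t(a)\rangle+\rho\big)+W_n\langle Y_n\rangle\tag{12}$$

has mean $J(\pi)=\mathbb E^\pi\langle Y_\tau\rangle+\rho P^\pi(\tau<n)$. Let $\pi^{k+1}$ maximize its empirical average. At the end, return a uniformly random maximizer.

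The absolute value of (12) is at most $14\lambda Hk_0(n+1)$. By Hoeffding's inequality, the stated number of episodes estimates every $J(\pi)$ in every round to within $\zeta/4$, except with probability $\zeta$. Assume that all these estimates are accurate.

*The maximizer is accurate until it stops.* For $\pi^*$, equation (4) gives $Y_t=N_t-f_t$. Thus

$$J(\pi^*)\ge\mathbb E^*\min(N_\tau,6\lambda)\ge v-4\omega.$$

Let $\pi=\pi^{k+1}$ and $q=P^\pi(\tau<n)$. Define the policy $\tilde\pi=(1-e^{-\lambda})\pi^*+e^{-\lambda}\pi$ by mixing at each history. Then $\mathrm{TV}(P^{\tilde\pi},P^*)\le\omega$, and by (4),

$$Y_t\le U_t:=N_t+\log(\tilde\pi_{[t]}/\pi_{[t]})+2\omega.$$

The initial value and the increments of $U$ are at least $-\sigma-\lambda$. As in Lemma 2.1, this gives $\langle Y_\tau\rangle\le U_\tau$.

Put $L=\log(\pi_{[\tau]}/\tilde\pi_{[\tau]})$. Then $J(\pi)\le v+2\omega-\mathbb E^\pi L+\rho q$. Comparing with $J(\pi^*)$ yields

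$$\mathbb E^\pi L\le\rho q+\zeta.\tag{13}$$

The left side is the KL divergence between the stopped laws of $\pi$ and $\tilde\pi$. By Pinsker's inequality,

$$\mathrm{TV}(P^\pi,P^*)^2\le\Big(q+\sqrt{\mathbb E^\pi L/2}+\omega\Big)^2\le3(1+\rho)q+3\zeta.\tag{14}$$

*Early stops cover new target mass.* Define

$$\Phi_k=\sum_{t<n}\ \sum_{x=(u_t,a_t)}\min\Big\{P^*(x),\ \sum_{i\le k}P^{\pi^i}(x)\Big\}\ \in[0,n].$$

This is nondecreasing in $k$. Suppose $q\ge\zeta$. The nonnegative variable $L-1+e^{-L}$ has the same $P^\pi$-mean as $L$. So (13) and Markov's inequality give $P^\pi(L>\log H)\le q/2$.

The tail bounds in Lemma 2.2, with $\pi$ in place of $\nu$, give $P^*(Y_\tau<-4\lambda)\le5\omega$. Consequently

$$P^\pi(Y_\tau<-4\lambda,\ L\le\log H)\le6H\omega\le q/4.$$

There is therefore a prefix-free set of stopping points $x$, of $P^\pi$-mass at least $q/4$, at which

$$P^{\tilde\pi}(x)\ge P^\pi(x)/H,\qquad \sum_{i\le k}P^{\pi^i}(x)\le P^\pi(x)/(2H).$$

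Each such term of $\Phi$ increases by at least $P^\pi(x)/(2H)-(P^{\tilde\pi}(x)-P^*(x))_+$. Hence

$$\Phi_{k+1}-\Phi_k\ge q/(8H)-\omega\ge q/(16H).$$

It follows that the average of $q$ over the rounds is at most $\zeta+16Hn/k_0\le2\zeta$. Averaging (14) and adding the failure probability gives expected squared error at most $10(1+\rho)\zeta=\delta^2$. $\square$

## 4 Lower bounds

### 4.1 Episodes

**Proposition 4.1.** *Let $B\ge4$ and $\delta\le1/20$. A learner with expected error at most $\delta$ on all instances of Corollary 1.2 needs*

1. *$\Omega(B^2\delta^{-2}\log M)$ episodes if $\rho\ge1$;*
2. *$\Omega(e^\rho\rho^{-3}B^2\log M)$ episodes if $2\le\rho\le B/4$ and $M\ge e^\rho$.*

*The hard instances have a constant guide.*

*Proof.* Take $n=1$, a uniform initial observation $j\in[d]$, and $k\ge2$ actions with uniform reference. A uniformly random $\theta\in[k]^d$ is hidden, where $d=\lfloor\log_kM\rfloor$. For a parameter $\gamma\le\min(\rho,B/4)$, the reward is $B$ with probability $1/4+(\gamma/B)\mathbf 1\{a=\theta_j\}$, and zero otherwise. The constant guide $B/4$ is pointwise. Put

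$$\beta=\pi^*(\theta_j\mid j)-\frac12=\frac{e^\gamma}{e^\gamma+k-1}-\frac12.$$

Fix $j$ and the other coordinates of $\theta$. Compare each value of $\theta_j$ with the environment in which no action is special at $j$. Each play of the special action at $j$ contributes at most $16\gamma^2/(3B^2)$ to the divergence. In $T$ episodes, the expected number of visits to $j$ is $T/d$. By Pinsker's and Jensen's inequalities, any estimate of $\theta_j$ is correct with probability at most

$$\frac1k+\sqrt{\frac{8\gamma^2T}{3B^2dk}}.$$

Use the most likely action of $\hat\pi$ as the estimate. When it is wrong, the distance at $j$ is at least $\beta$. Thus expected error at most $\beta/4$ forces $T\ge3B^2dk/(128\gamma^2)$.

For the first bound, take $k=2$ and $\gamma=20\delta$, which gives $\beta\ge4\delta$. For the second, take $k=\lfloor e^\rho/3\rfloor+1$ and $\gamma=\rho$, which gives $\beta\ge1/4$. $\square$

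A constant guide carries no information. Taking $\rho=B/4$ therefore gives the exponential lower bound for unguided learning stated in Section 1.2.

### 4.2 Queries

With two actions, a pointwise guide, $\Delta=0$ and fixed $\rho,\sigma,\delta$, Theorem 1.1 uses $O(n\log M)$ queries. For strings, a single sample costs only $\tilde O(n\sqrt{\log M})$ queries [1]. That saving disappears in stochastic environments, even with much stronger access.

**Theorem 4.2 (Cost of one sample).** *For every fixed $b>0$ there are constants $c>0$ and $\sigma\ge1$ with the following property. Let $n$ be sufficiently large and let $n^8\le M\le\exp(n^b)$. There are a known environment with two actions, and a known class of at most $M$ reward functions, each satisfying (3) and having a pointwise guide with $\rho=1$. Every algorithm that outputs one episode with law within $1/16$ of $P^*$, for all members of the class, needs a query cap of at least*

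$$c\,n\log M/\log n.$$

*This holds even if the guide and reward may be queried at arbitrary histories.*

Appendix A gives the proof. Since $b$ is arbitrary, no fixed polynomial in $n$ can play the role of the $n^2$ term in the characterization of [2].

## 5 Remaining gaps

Theorem 1.1 takes time linear in $M$ per episode. Theorem 3.1 avoids enumeration, but loses polynomial factors in $n$, and its objective is not concave in general. In particular, it does not give an oracle-efficient algorithm with subquadratic query cost for strings, the setting in which [1] asks about oracle efficiency. We do not know whether an oracle-efficient learner can have a horizon-independent episode bound.

Both learners assume that the guide never overestimates after a known shift. The parameter $\rho$ is measured in units of the regularization strength, so the bounds deteriorate as the regularization vanishes. Theorem 4.2 leaves a factor $\log n$.

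### 5.1 Related work

Stopping at the first large ratio to a mixture is the central step of the samplers in [1] and of the frontier learner in [2, Appendix A]. Those algorithms threshold the guide and eliminate candidates. Ours thresholds each candidate's own likelihood ratio and uses the guide as a payoff. Condition (2) is a logarithmic relaxation of the safety and capacity conditions of [2]. Backtracking [3, 5] corrects an approximate guide without a class, for deterministic generation.

Learning from a policy class alone is intractable in general [6, 7]. Positive results for regularized control use, for example, linear structure with resets [8] or a generative model [9]. Interactive imitation with cost-to-go information [10] has a guarantee in which per-step value errors add over the horizon. Gupta et al. [11] use approximate optimal values to accelerate tabular learning.

Several ingredients are standard. Exponential weights with importance-weighted scores, and the argument for Proposition 4.1, come from adversarial bandits [12]. Averaging over active candidates follows prediction with specialists [13]. Inequality (11) is the energy inequality for increasing processes, and Section 2.4 is an estimate of John–Nirenberg type. The growing list in Section 3 is a policy cover, as in [14]. Appendix A takes its combs and its reuse of a hidden table from [1, 2].

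## A Proof of the query lower bound

A *game* is a binary tree whose internal nodes are decisions or fair chance moves. Its values follow (1), and the reference at a decision is uniform unless specified. A game with at most $n$ moves becomes an instance of horizon $n$ after moves with no effect are inserted. When games are played consecutively and their rewards are added, their values add and the optimal policy plays them independently.

Fix $\kappa=\lceil10b\rceil$ and $\alpha=1/(2\kappa+6)$. Let $m$ be the largest power of two at most $n^{1/4}$. An integer $\ell$ is chosen below.

### A.1 The games

Each game has a level $k\le\kappa$ and a hidden type $\theta\in\{0,1\}$. Its value $v_k(\theta)$ will depend only on these two parameters. Write

$$\gamma_k=v_k(1)-v_k(0),\qquad c_{k+1}=\lceil\alpha/\gamma_k\rceil,\qquad A_{k+1}=c_{k+1}\gamma_k.$$

A level-zero game, or *comb*, has $\ell$ decisions and a hidden location in $[\ell]$. Its *exit* is the position of the first zero. The reference gives each exit probability $1/(2\ell)$ and the all-ones string probability $1/2$. The reward is $\log(1+2\ell\alpha(1+\theta))$ if the exit is the hidden location, and zero otherwise. Thus $v_0(\theta)=\log(1+\alpha(1+\theta))$.

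A game of level $k\ge1$ has three parts.

1. **Walk.** There are $m^2$ rounds $x_t=(y_t,z_t)\in\{\pm1\}^2$, each a decision $y_t$ followed by a chance move $z_t$. Every partial walk $x_{<t}$ carries a hidden sign $s(x_{<t})$. With $\chi_1(y,z)=y$ and $\chi_0(y,z)=z$, define
$$\Sigma_\theta(x)=\sum_t s(x_{<t})\chi_\theta(x_t).$$
2. **Table.** Chance selects $j\in[2m]$. Every complete walk $x$ carries a hidden permutation $\varpi_x$ of $[2m]$. The pair $(x,j)$ has its own level-$(k-1)$ game, of type $\mathbf 1\{\varpi_x(j)\le m+\Sigma_\theta(x)\}$.
3. **Repetition.** That game is played $c_k$ times, with the same hidden data.

**Lemma A.1 (Values and guides).** *The values depend only on level and type, and*

$$\alpha^2/33\le\gamma_k\le\alpha.$$

*Hence $\alpha\le A_{k+1}\le2\alpha$ and $c_{k+1}\le34/\alpha$. Each level-$k$ game has a guide that is exact at leaves and underestimates every value by between $0$ and $(2k+4)\alpha$.*

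*Proof.* At level zero, $\alpha/2\le\gamma_0\le\alpha$. Use the guide zero on all-ones prefixes, where the value lies in $[0,4\alpha]$. Use the exact value elsewhere.

At level $k\ge1$, the value after the walk is $c_kv_{k-1}(0)+A_k\psi(\Sigma_\theta(x))$, where $\psi(s)$ is $(m+s)/(2m)$ clipped to $[0,1]$. Let $\Sigma$ be a sum of $m^2$ independent fair signs. In type zero, chance determines every increment. In type one, decisions do. Backward induction gives

$$v_k(0)=c_kv_{k-1}(0)+A_k/2,\qquad v_k(1)=c_kv_{k-1}(0)+\log\mathbb Ee^{A_k\psi(\Sigma)}.$$

By symmetry, $\gamma_k=\log\mathbb E\cosh\big(A_k(\psi(\Sigma)-\tfrac12)\big)\le A_k^2/8\le\alpha$.

Since $\min(z,1)\ge z-z^2/4$ and $\mathbb E\Sigma^4\le3m^4$,

$$\mathbb E\big(\psi(\Sigma)-\tfrac12\big)^2=\tfrac14\,\mathbb E\min(\Sigma^2/m^2,1)\ge\tfrac1{16}.$$

Thus $\gamma_k\ge\log(1+\alpha^2/32)\ge\alpha^2/33$.

For the guide, add the rewards of completed repetitions, the guide of the current repetition, and $v_{k-1}(0)$ for each repetition not yet begun. This increases the error by at most $A_k\le2\alpha$. $\square$

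The full instance has a hidden bit $\theta$ and two level-$\kappa$ games. Game 1 has type $\theta$ and game 0 has type $1-\theta$. There are $\lceil40/\alpha^2\rceil$ stages. In each stage, a decision selects one of the two games, which is then played $c_{\kappa+1}$ times.

The value of a stage does not depend on $\theta$. The guide can therefore account for future stages exactly, and its error is at most $(2\kappa+6)\alpha=1$. Subtract the public root value from all rewards and guide values.

Under $P^*$, the selections are independent. Each equals $\theta$ with probability $1/(1+e^{-A_{\kappa+1}})\ge1/2+\alpha/5$. By Hoeffding's inequality, their majority is $\theta$ with probability greater than $15/16$. A valid sampler therefore identifies $\theta$ with probability at least $7/8$.

The number of plays of games of all levels along a path is bounded by a constant $\Gamma$ depending only on $b$. Take $\ell=\lfloor n/(2\Gamma)\rfloor$. For large $n$, the instance has at most $n$ moves.

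Within one walk and table, the value changes at chance moves telescope, and their partial sums have absolute value at most $A_k\le1$. Hence $|N_t|\le\Gamma$, and (3) holds with $\sigma=\Gamma$.

### A.2 Simulating queries

Conditional on $\theta$, let all signs, permutations and locations be independent and uniform.

A *probe* names a comb and a position. It reports whether that position is the hidden location, and on a hit it also reports the comb's type. Any guide or reward query can be answered with at most $\Gamma$ probes. We may assume that no probe is repeated and that no comb is probed after a hit.

An algorithm making at most $q$ probes has at most $4q/\ell$ hits in expectation. Indeed, a probe preceded by fewer than $\ell/2$ probes of the same comb hits with conditional probability at most $2/\ell$. At most $2q/\ell$ combs receive $\ell/2$ or more probes.

Call a request for the type of a level-$k$ game a *level-$k$ read*. A simulator that draws the locations itself needs one level-zero read per hit.

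**Lemma A.2 (Reads).** *Let $1\le k\le\kappa$. An algorithm making $q'$ level-$(k-1)$ reads in expectation can be simulated exactly with at most $3q'/\sqrt m$ level-$k$ reads in expectation. The same simulator works for both values of the hidden bit.*

*Proof.* Assume that reads are not repeated. The simulator generates each level-$k$ game lazily, for both possible types at once. When a read $(x,j)$ first passes through a partial walk $x_{<t}$, it draws a fair sign $s'$. For each type $\vartheta$ it sets $s(x_{<t})=s'\chi_\vartheta(x_t)$. It draws $\varpi_x(j)$ uniformly from the unused values, and uses that value for both types. For the true type, this procedure generates the correct distribution.

Consider the $i$th read of the game, with $i\le\sqrt m$. The two versions assign different increments to its walk only at branching points of the first $i$ walks. There are at most $i-1$ such points, so $|\Sigma_0(x)-\Sigma_1(x)|\le2(i-1)$. The two answers therefore differ with conditional probability at most

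$$\frac{2(i-1)}{2m-i+1}\le\frac2{\sqrt m}.$$

While the answers agree, return their common value. Read the game's type at the first disagreement, or when the game receives more than $\sqrt m$ reads. Afterwards, use the true version. Disagreements cause at most $2q'/\sqrt m$ reads in expectation, and the other rule causes at most $q'/\sqrt m$. $\square$

Apply the lemma $\kappa$ times. Until its first level-$\kappa$ read, the simulation is independent of $\theta$. Also $\sqrt m/3\ge n^{1/10}$ for large $n$. Consequently, the transcript laws of a $q$-probe algorithm under $\theta=0$ and $\theta=1$ have distance at most

$$\frac{4q}{\ell}\Big(\frac3{\sqrt m}\Big)^{\kappa}\le\frac{4q}{\ell\,n^b}.\tag{15}$$

### A.3 Reducing the class size

*Proof of Theorem 4.2.* Put

$$d=\Big\lfloor\frac{\log M}{4\log(n\log M)}\Big\rfloor\ge1,\qquad q=\lfloor\ell d/400\rfloor.$$

For each value of $\theta$, draw $\lfloor M/2\rfloor$ independent instances from the prior.

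There are $\exp(O(n^2\log M))$ events specifying the answers to at most $q$ probes. For each event, its empirical and true probabilities differ by more than $M^{-1/4}/100$ with probability $\exp(-\Omega(\sqrt M))$. Since $M\ge n^8$, some draw has no such discrepancy for either value of $\theta$. Use that draw as the class.

Fix an algorithm making at most $q$ probes, and fix its random seed. Its transcript is determined by the times and reported types of its hits. Hence at most $(2q+1)^d\le M^{1/4}$ transcripts have at most $d$ hits. Under the prior, the other transcripts have total probability at most $4q/(\ell d)\le1/100$. Replacing the prior by its empirical version therefore moves each transcript law by at most $2/100$.

Since $d\le n^b$, the bound (15) is at most $1/100$. The two empirical transcript laws thus have distance at most $5/100$, also after averaging over the seed. Identifying $\theta$ with probability $7/8$ requires distance at least $3/4$. A valid sampler must therefore make more than

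$$q/\Gamma=\Omega(n\log M/\log n)$$

queries. $\square$

## References

[1] N. Golowich, A. Moitra, and D. Rohatgi. *The Power of Test-Time Training for Approximate Sampling.* arXiv:2606.11437, 2026.

[2] S. Mausberg. *Learning-guided sampling: finite classes and one-sided reliability.* Manuscript, October 2026.

[3] D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, and D. J. Foster. *Taming Imperfect Process Verifiers: A Sampling Perspective on Backtracking.* arXiv:2510.03149, 2025.

[4] D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

[5] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation* 82:93–133, 1989.

[6] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

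[7] A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. *COLT*, 2025.

[8] D. J. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. *COLT*, 2025.

[9] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019. arXiv:2604.19695.

[10] S. Ross and J. A. Bagnell. *Reinforcement and imitation learning via interactive no-regret learning.* arXiv:1406.5979, 2014.

[11] A. Gupta, A. Pacchiano, Y. Zhai, S. Kakade, and S. Levine. Unpacking reward shaping: Understanding the benefits of reward engineering on sample complexity. *NeurIPS*, 2022.

[12] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32:48–77, 2002.

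[13] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[14] A. Agarwal, M. Henaff, S. Kakade, and W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*, 2020.
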